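# Monte Carlo Baum-Welch Without Identifiability: How Fast Must the Sample Sets Grow?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo Baum-Welch replaces the $n$-th E-step by $N_n$ sampled state paths. Thrun and Langford claimed that every strictly increasing schedule makes the models converge, and they asked what error to expect from finite sample sets. We study both questions for analytic models whose stationary points may form an arbitrary singular set. The only further condition is that the M-step stays well posed, which shrinkage guarantees for tree densities.

If $N_n\ge n(\log n)^{3+\alpha}$, the models converge to a single stationary point with probability 1. If $\sum 1/N_n=\infty$, they fail to converge for a simple HMM on the circle. Thus the schedule $N_n=n^a$ works for all models if and only if $a>1$. With a fixed sample size $N$, the log-likelihood is on average within $O(1/n+1/N)$ of a stationary value, however degenerate the model. The proofs rest on an identity which shows that Monte Carlo EM is almost reversible in time. They apply to general latent variable models.

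**Keywords:** Baum-Welch, hidden Markov models, Monte Carlo EM, resolution of singularities, shrinkage, time reversal

## 1 Introduction

Hidden Markov models with rich state spaces are often trained by simulation. Iteration $n$ of Monte Carlo EM [22] draws $N_n$ state paths from the current posterior and fits a new model to them. The user has to choose the schedule $N_n$, and would like to know that the models settle down.

Thrun and Langford [20] built Monte Carlo hidden Markov models on a sampled version of Baum-Welch. They stated that any strictly increasing schedule gives convergence, reasoning that vanishing errors produce a Cauchy sequence. They left open what error to expect when the sample size stays finite.

The classical theory settles neither question. It shows that the iterates approach the *set* of stationary points [6], which yields a limit if those points are isolated. But rich HMMs are not identifiable. A continuous state space can be shifted or rotated, and redundant states can share their mass in many ways. The stationary points then form curves and surfaces, which may cross, and near which the likelihood may be flat to high order. Noise moves the model along such a set, and nothing pulls it back.

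This paper proves three results. None of them restricts the geometry of the stationary set.

- **Slightly superlinear growth suffices.** If $N_n$ is nondecreasing and $N_n\ge n(\log n)^{3+\alpha}$, the models converge with probability 1.
- **Linear growth does not.** If $\sum1/N_n=\infty$, a limit must be fixed by every continuous symmetry of the model family. For an HMM on the circle there is no limit, although $N_n=n$ is strictly increasing.
- **A finite sample set costs $O(1/N)$.** This is the loss in log-likelihood familiar from nondegenerate maxima. It remains valid at every singularity.

The main idea is to run the algorithm backwards. EM only climbs, yet a run of Monte Carlo EM is nearly as probable as its time reversal, apart from a factor determined by the likelihood gained. A run that gains little therefore cannot travel far, and a run that could gain much cannot linger.

Sections 2 to 4 introduce the models, two sampling lemmas, and the role of shrinkage. Section 5 states the algorithm. Section 6 proves the convergence theorem and the finite sample bound, and Section 7 treats slow schedules. Sections 8 and 9 discuss earlier work and what remains open.

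## 2 Generalized Hidden Markov Models

A generalized HMM has arbitrary state and observation spaces. It is given by an initial density $\pi_\theta$, a transition density $\mu_\theta$, and an observation density $\nu_\theta$. The parameter $\theta$ ranges over an open set $\Theta\subset\mathbb R^q$. Fix data $O_1,\dots,O_T$. For a state path $x$, put

$$p_\theta(x)=e^{-\mathrm{pen}(\theta)}\,\pi_\theta(x_1)\prod_{t=2}^T\mu_\theta(x_t\mid x_{t-1})\prod_{t=1}^T\nu_\theta(O_t\mid x_t),\qquad \ell(\theta)=\log\int p_\theta(x)\,dx .$$

The penalty may be zero. The measure $dx$ is finite, and factors free of $\theta$ may be absorbed into it. The *posterior at $\theta$* has density $p_\theta(x)e^{-\ell(\theta)}$. We use only the following two assumptions.

**Assumption A (analytic model).** There are a separable Hilbert space $H$, a bounded measurable statistic $S(x)\in H$, and real-analytic maps $\eta:\Theta\to H$ and $\eta_0:\Theta\to\mathbb R$ such that

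$$\log p_\theta(x)=Q(S(x),\theta),\qquad Q(s,\theta)=\langle s,\eta(\theta)\rangle+\eta_0(\theta).$$

**Assumption B (well-posed M-step).** For $s$ in an open set $\Omega\subset H$, the function $Q(s,\cdot)$ has a unique maximizer $\hat\theta(s)$. The Hessian there is negative definite, and $\hat\theta$ is continuous.

Assumption B concerns estimation from *observed* states. It does not make the HMM identifiable. Since $H$ may have infinite dimension, Assumption A reaches beyond exponential families (Section 4).

The function $\ell$ is analytic. Let $\bar s(\theta)$ and $\Sigma_\theta$ be the posterior mean and covariance operator of $S$. Both are smooth in $\theta$, the latter in trace norm. Jensen's inequality and differentiation give

$$\ell(\theta')-\ell(\theta)\ge Q(\bar s(\theta),\theta')-Q(\bar s(\theta),\theta),\qquad \nabla\ell(\theta)=\nabla_\theta Q(\bar s(\theta),\theta),\tag{1}$$

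and, uniformly on compact sets,

$$\bar s(\theta')=\bar s(\theta)+\Sigma_\theta\big(\eta(\theta')-\eta(\theta)\big)+O(|\theta'-\theta|^2).\tag{2}$$

By the implicit function theorem $\hat\theta$ is smooth. The function $\varphi(s)=Q(s,\hat\theta(s))$ has gradient $\eta(\hat\theta(s))$. Hence

$$D(s,t):=\varphi(s)-Q(s,\hat\theta(t))=\varphi(s)-\varphi(t)-\langle\nabla\varphi(t),s-t\rangle\ \ge 0 .\tag{3}$$

We fix a compact set $K\subset\Omega$ and study runs whose statistics stay in $K$. Put $\Theta_0=\hat\theta(K)$. Choose a compact set $\Theta_1\subset\Theta$ and a smooth $\chi:\Theta\to[0,1]$ that is supported in the interior of $\Theta_1$ and equals 1 near $\Theta_0$.

By compactness there is a neighborhood $U=\{s:\operatorname{dist}(s,K)<r\}\subset\Omega$ on which three things hold. The maps $\hat\theta$ and $\varphi$ have bounded derivatives up to order five. The point $\hat\theta(s)$ is bounded away from $\{\chi\ne1\}$. Finally,

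$$c\,|\theta-\hat\theta(s)|^2\le\varphi(s)-Q(s,\theta)\le C\,|\theta-\hat\theta(s)|^2\qquad(s\in U,\ \theta\in\Theta_1).\tag{4}$$

Outside $U$ we redefine $\hat\theta$ to be a fixed element of $\Theta_0$. This does not affect runs that stay in $K$. Write

$$M(s)=\bar s(\hat\theta(s)),\qquad \Sigma(s)=\Sigma_{\hat\theta(s)},\qquad g(s)=|M(s)-s| .$$

The map $M$ is one iteration of exact Baum-Welch.

Bump functions on finitely many balls yield a smooth $\psi:H\to[0,1]$ with bounded derivatives, supported in $U$ and equal to 1 within distance $r/4$ of $K$. Put $\tilde\theta=\psi\hat\theta$ and $\tilde\varphi=\psi\varphi$. Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Constants $c,C>0$ may change from line to line. They never depend on the sample size or the iteration.

## 3 Sample Approximation

### 3.1 Sampling

We say that $t$ is *drawn from $s$ with $N$ samples* if $t$ is the average of $S$ over $N$ independent paths from the posterior at $\hat\theta(s)$. The sampling error is $\xi=t-M(s)$. The following two lemmas hold uniformly in $s\in H$.

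**Lemma 1.**

*(a) $Ee^{cN|\xi|^2}\le2$. If $|X|\le\beta(1+\sqrt N|\xi|)$, then $Ee^{\lambda(X-EX)}\le e^{C\lambda^2\beta^2}$ for all real $\lambda$.*

*(b) If $W:H\to H$ and its first two derivatives are bounded, then*

$$N\,E\langle W(\xi),\xi\rangle=E\operatorname{tr}\big(\Sigma(s)\,\partial W(\xi)\big)+O\big(\|\partial^2W\|_\infty/N\big).$$

**Proof.** Write $\xi=(Y_1+\dots+Y_N)/N$, where the $Y_i$ are independent, centered, and bounded in norm by a constant $B$. Pinelis' inequality [17, Theorem 3.5] states that $\Pr(|\xi|\ge y)\le2e^{-Ny^2/(2B^2)}$. This gives the first bound in (a). It also makes $X/\beta$ sub-Gaussian, which gives the second.

In (b), the left side equals $NE\langle W(\xi),Y_1\rangle$. Expand $W$ around $\xi'=\xi-Y_1/N$, which is independent of $Y_1$. The constant term has mean zero, and the linear term gives $E\operatorname{tr}(\Sigma(s)\partial W(\xi'))$. The remainder, and the replacement of $\xi'$ by $\xi$, each cost $O(\|\partial^2W\|_\infty/N)$. □

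### 3.2 Asymmetry of the M-Step

The irreversibility of the algorithm will turn out to come from the asymmetry of $D$, which is of third order.

**Lemma 2.** *There are $r_1>0$, an antisymmetric function $\kappa$ on $H\times H$, and functions $u,v$ with $|u|\le Cg^3$ and $|v|\le Cg$, such that:*

*(a) $\kappa(s,t)=D(s,t)-D(t,s)$ whenever $s,t\in K$ and $|s-t|\le r_1$.*

*(b) If $t$ is drawn from $s$ with $N$ samples and $|\lambda|\le N$, then*

$$\log Ee^{\lambda\kappa(s,t)}\le\lambda u(s)+\frac\lambda N v(s)+C\Big(Ng(s)^4+\frac1N\Big).$$

**Proof.** Define

$$\kappa(s,t)=\zeta\big(|s-t|^2/r_1^2\big)\Big[2\tilde\varphi(s)-2\tilde\varphi(t)-\langle\nabla\tilde\varphi(s)+\nabla\tilde\varphi(t),s-t\rangle\Big].$$

Part (a) follows from (3). By Taylor's formula, $|\partial_t^i\kappa|\le C|s-t|^{3-i}$ for $i=0,1,2$, with $C$ independent of $r_1$. For fixed $r_1$, the third and fourth derivatives are bounded. Set

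$$u(s)=\kappa(s,M(s)),\qquad v(s)=\tfrac12\operatorname{tr}\big(\Sigma(s)\,\partial_t^2\kappa(s,M(s))\big).$$

Write $\lambda\kappa(s,t)=\lambda u(s)+X_1+X_2$, where $X_1$ is the Taylor term linear in $\xi$. It is centered and $|X_1|\le CNg^2|\xi|$, so $Ee^{2X_1}\le e^{CNg^4}$.

A bounded trilinear form in $\xi$ has mean $O(N^{-2})$, and so does $|\xi|^4$. Hence $EX_2=\lambda v/N+O(1/N)$. Moreover,

$$|X_2|\le CN|\xi|^2\min\{r_1,\ g+|\xi|\}.$$

For small $r_1$, Lemma 1(a) and the inequality $e^y\le1+y+y^2e^{|y|}$ give

$$Ee^{2X_2}\le1+2EX_2+C(g^2+1/N).$$

Part (b) follows from Cauchy-Schwarz and $g^2\le Ng^4+1/N$. □

## 4 Regularization Through Shrinkage

We call a model *stable* if $K$ can be chosen convex and containing all values of $S$. Every run then stays in $K$, and our theorems hold unconditionally. Here are two families of examples.

**Tree densities.** Fix finite partitions of the state and observation spaces, and let all densities be positive and constant on cells. This includes ordinary finite HMMs. The parameter consists of three probability tables, and $S$ holds the corresponding counts.

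Shrinking each count table toward the uniform table, with a fixed weight $\rho\in(0,1)$, amounts to adding pseudo-counts $s^0>0$. Then $Q(s,\theta)=\langle s+s^0,\log\theta\rangle$, and $\hat\theta$ normalizes rows. Assumption B holds on $\Omega=\{s:s+s^0>0\}$, so the model is stable. Without shrinkage, the theorems apply to runs whose average counts stay bounded away from zero.

**Analytic densities.** Let $\Theta$ be a ball. Suppose that $\log p_\theta(x)$ extends holomorphically to a complex neighborhood of its closure, with a bound uniform in $x$. Let $H$ consist of the square-integrable holomorphic functions on a slightly smaller neighborhood, viewed as a real Hilbert space. Let $S(x)$ be the function $\theta\mapsto\log p_\theta(x)$, and let $\eta(\theta)$ represent the functional $h\mapsto\operatorname{Re}h(\theta)$. Then Assumption A holds. By Montel's theorem the values of $S$ have a compact closed convex hull.

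This covers log-linear densities such as $\mu_\theta(x'\mid x)\propto e^{\theta\cdot b(x,x')}$ with bounded features $b$. With a quadratic penalty, their M-step is strongly concave and its solution lies in a fixed ball. The model is then stable when $\Theta$ is large enough.

## 5 Monte Carlo Baum-Welch

**Table 1: The learning algorithm.**

> **Initialization.** Choose $\theta_0$ and a nondecreasing schedule $N_1,N_2,\dots$
>
> **E-step.** Draw $N_n$ independent paths from the posterior at $\theta_{n-1}$. Let $s_n$ be the average of $S$ over them.
>
> **M-step.** Set $\theta_n=\hat\theta(s_n)$.

This is the Monte Carlo EM algorithm of [22]. For tree densities the paths can be drawn exactly, by forward filtering and backward sampling. The implementation in [20] instead pairs independent draws from consecutive posterior marginals. We sample whole paths because Baum-Welch needs the joint law of consecutive states.

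Write $\ell_n=\ell(\theta_n)$ and $\xi_n=s_n-M(s_{n-1})$. We measure the size of iteration $n$ by

$$b_n=|\theta_n-\theta_{n-1}|^2+|\nabla\ell(\theta_{n-1})|^2+g(s_n)^2+|\xi_n|^2 .$$

**Lemma 3.** *If $s_{n-1},s_n\in K$, then $c\,b_n\le\ell_n-\ell_{n-1}+C|\xi_n|^2$.*

**Proof.** Put $h=|\theta_n-\theta_{n-1}|$. Since $\bar s(\theta_{n-1})=s_n-\xi_n$, (1) and (4) give

$$\ell_n-\ell_{n-1}\ge ch^2-Ch|\xi_n|\ge\tfrac c2h^2-C|\xi_n|^2 .$$

Furthermore, both of the quantities

$$\nabla\ell(\theta_{n-1})=\nabla_\theta Q(s_n-\xi_n,\theta_{n-1})-\nabla_\theta Q(s_n,\theta_n),\qquad M(s_n)-s_n=\bar s(\theta_n)-\bar s(\theta_{n-1})-\xi_n$$

are $O(h+|\xi_n|)$. □

## 6 Error Analysis and Convergence Results

### 6.1 The Likelihood Gap

Let $\mathcal C$ be the set of values of $\ell$ at its stationary points in $\Theta_0$. We will see that $\mathcal C$ is finite. Define the *gap*

$$\Delta(\theta)=\min\{1,\operatorname{dist}(\ell(\theta),\mathcal C)\},\qquad\Delta_n=\Delta(\theta_n).$$

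The usual tool for degenerate stationary points is the Łojasiewicz inequality $|\nabla\ell|\ge c\Delta^{1-\delta}$, where $\delta>0$ may be tiny. Combined with Lemma 3, it certifies ascent only until the gap is about $N^{-1/(2-2\delta)}$. This can be nearly $N^{-1/2}$. The usual conclusion, that the iterates have finite total length, is also unavailable. The noise alone contributes about $\sum N_n^{-1/2}$, which is infinite for $N_n=n^a$ with $a\le2$. We therefore analyze long windows of iterations as a whole.

### 6.2 Convergence of Monte Carlo Baum-Welch

Both theorems are stated under Assumptions A and B.

**Theorem 1 (Convergence Theorem).** *Suppose that $N_n\ge n(\log n)^{3+\alpha}$ for some $\alpha>0$ and all large $n$. With probability 1, if $s_n\in K$ for all $n$, then $\theta_n$ converges to a stationary point $\theta_\infty$ of $\ell$. For $N_n=\lceil n^a\rceil$ with $a>1$,*

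$$|\theta_n-\theta_\infty|=O\big(n^{-\delta}+n^{(1-a)/2}\sqrt{\log n}\big),$$

*where $\delta>0$ depends only on the model and $K$.*

**Theorem 2 (Finite Sample Theorem).** *For every $p\ge1$ there is a constant $C$ with the following property. Run the algorithm with a sufficiently large constant sample size $N$. With probability at least $1-N^{-p}$, for every $n\le N^p$ such that $s_1,\dots,s_n\in K$,*

$$\ell_n\ge\max_{1\le k\le n}\ell_k-C\,\frac{\log N}N\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\Delta_k\le C\Big(\frac1n+\frac1N\Big).$$

**Corollary.** *Let $a>0$. The schedule $N_n=\lceil n^a\rceil$ makes $\theta_n$ converge with probability 1 for every stable model if and only if $a>1$.*

**Proof of the corollary.** Theorem 1 gives sufficiency. Theorem 4 in Section 7 gives necessity. □

The two theorems are proved in Section 6.5, after three further lemmas.

### 6.3 Auxiliary Vector Fields

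We need a strengthening of the Łojasiewicz inequality: an ascent direction whose flow distorts volume at a bounded rate.

**Lemma 4.** *Let $f$ be analytic on $\Theta$. There are $\delta\in(0,1/4]$, $\varepsilon_0>0$, and a smooth vector field $V$ on $\{\theta\in\operatorname{int}\Theta_1:0<|f|<\varepsilon_0\}$ such that*

$$V\cdot\nabla f=|f|,\qquad|V|\le C|f|^\delta,\qquad|\operatorname{div}V|\le C .$$

**Proof.** It suffices to obtain $V\cdot\nabla f=f$, and then to multiply by the sign of $f$. The three properties survive gluing by a finite smooth partition of unity, because the derivatives of the partition are multiplied by bounded fields. By compactness we may therefore work near one zero of $f$, around which $f$ does not vanish identically.

We use Hironaka's theorem [7] in the form of [21, Theorem 2.3]. There is a proper analytic map $G$ from a $q$-dimensional analytic manifold to a neighborhood of this zero, which is an isomorphism over $\{f\ne0\}$. Around each zero of $f\circ G$ there are coordinates $y$ in which

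$$f\circ G=\pm\prod_iy_i^{a_i},\qquad\det G'=\beta(y)\prod_iy_i^{h_i}.$$

Here $a_i,h_i$ are nonnegative integers, and $\beta$ is analytic and nowhere zero.

In such a chart, let $I=\{i:a_i>0\}$ and define

$$w_i=\frac{y_i^{-2}}{\sum_{l\in I}y_l^{-2}},\qquad Y=\sum_{i\in I}\frac{w_i}{a_i}\,y_i\,\partial_i .$$

Since the $w_i$ sum to 1, we have $Y(f\circ G)=f\circ G$. Also,

$$|w_iy_i|\le\min_{l\in I}|y_l|\le|f\circ G|^{1/\sum_la_l}.$$

The divergence of $Y$ with respect to $|\det G'|\,dy$ is

$$\sum_{i\in I}\frac1{a_i}\Big[(1+h_i)w_i-2w_i(1-w_i)+w_iy_i\,\partial_i\log|\beta|\Big],$$

which is bounded on a relatively compact chart.

As $G$ is proper, finitely many such charts cover the points over a small closed ball where $|f|$ is small. Glue the fields and push the result forward by $G$. The pushforward has the same divergence, now with respect to Lebesgue measure. Its length grows by at most a constant factor. □

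Apply the lemma to $f=\ell-\ell^*$ for each $\ell^*\in\mathcal C$. It shows that every point of the compact set $\mathcal C$ is isolated, so $\mathcal C$ is finite. We obtain one field $V_0$ on $\{\theta\in\operatorname{int}\Theta_1:0<\Delta<\varepsilon_0\}$ with

$$V_0\cdot\nabla\ell=\Delta,\qquad|V_0|\le C\Delta^\delta,\qquad|\operatorname{div}V_0|\le C .\tag{5}$$

The derivatives of $V_0$ may be very large. The next lemma links a vector field to the algorithm with errors that involve only its supremum norm $\|V\|$. For $s\in U$, let $\gamma_{s,N}$ be the probability measure on $\Theta_1$ with density proportional to $e^{2NQ(s,z)}$. By (4),

$$\int|z-\hat\theta(s)|^2\,\gamma_{s,N}(dz)\le C/N .\tag{6}$$

**Lemma 5.** *Let $V$ be a smooth field with compact support in $\operatorname{int}\Theta_1$, and let $N\le N'\le2N$. There are functions $X^+,X^-$ on $H\times H$ with the following properties.*

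*(a) If $t$ is drawn from $s$ with $N'$ samples (for $X^+$) or $N$ samples (for $X^-$), then*

$$|X^\pm(s,t)|\le C\|V\|\sqrt N\,(1+\sqrt N|\xi|),\qquad|EX^\pm(s,t)|\le C\|V\| .$$

*(b) If $s,t\in K$, $|s-t|\le r/4$, and $y=(s+t)/2$, then $X^+(s,t)+X^-(t,s)$ equals*

$$\int\big(2N\,V\cdot\nabla\ell+\operatorname{div}V\big)\,d\gamma_{y,N}+\|V\|\;O\big(1+N|s-t|^2+(N'-N)|t-M(s)|\big).$$

**Proof.** Let $E_y$ denote integration against $\gamma_{y,N}$. Put $w(z)=\eta'(z)V(z)\in H$ and $W(y)=\psi(y)E_yw$. Differentiation in a direction $h$ gives

$$\partial(E_yw)[h]=2N\,E_y\big[w\,\langle\eta-E_y\eta,h\rangle\big].\tag{7}$$

The second derivative is $4N^2$ times a joint central moment of $w,\eta,\eta$. So (6) implies $\|\partial^iW\|_\infty\le C\|V\|N^{i/2}$ for $i=0,1,2$. With $y=(s+t)/2$, define

$$X^+(s,t)=N'\langle W(y),M(s)-t\rangle+\tfrac12\operatorname{tr}\big(\Sigma(s)\,\partial W(y)\big).$$

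Define $X^-$ in the same way, with the factor $N'$ replaced by $N$. Part (a) follows from Lemma 1(b) and the bounds on $W$.

For (b), note that $M(s)+M(t)=2M(y)+O(|s-t|^2)$, that $\Sigma$ is Lipschitz in trace norm, and that $\sqrt N|s-t|\le1+N|s-t|^2$. Up to the stated error, $X^+(s,t)+X^-(t,s)$ is therefore

$$2N\langle W(y),M(y)-y\rangle+\operatorname{tr}\big(\Sigma(y)\,\partial W(y)\big).\tag{8}$$

Integration by parts gives $E_y[\operatorname{div}V+2NV\cdot\nabla_\theta Q(y,z)]=0$. Together with (1), this shows

$$E_y\big[2NV\cdot\nabla\ell+\operatorname{div}V\big]=2N\,E_y\langle w(z),\bar s(z)-y\rangle .\tag{9}$$

The same integration by parts, applied to $\chi$ times a constant field, gives $E_y[\chi\nabla_\theta Q(y,z)]=O(1/N)$. Expand the integrand at $\hat\theta(y)$, where the Hessian is uniformly invertible. With (6), this yields $E_yz=\hat\theta(y)+O(1/N)$, and hence $E_y\eta=\eta(\hat\theta(y))+O(1/N)$. By (2),

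$$\bar s(z)=M(y)+\Sigma(y)\big(\eta(z)-E_y\eta\big)+O\big(|z-\hat\theta(y)|^2+1/N\big).$$

Substitute this into (9) and use (6) and (7). The result is (8), up to $O(\|V\|)$. □

### 6.4 Propagation of Error, Forward and Backward

A *window* is a block of consecutive iterations, renumbered $1,\dots,m$, whose sample sizes satisfy $N\le N_1\le\dots\le N_m\le2N$. For a window, put

$$\tau=\frac{\log N}N,\qquad\omega=\tau+\max_{0\le k\le m}\ell_k-\min_{0\le k\le m}\ell_k .$$

**Lemma 6.** *For every $p$ there are $c_0,C>0$ such that the following holds for all large $N$ and each window with $m\le c_0N$, outside an event of probability $N^{-p}$. All sampling errors satisfy $|\xi_k|^2\le C\tau$, and if $s_0,\dots,s_m\in K$, then:*

*(a) $\ell_m\ge\ell_0-C\tau$.*

*(b) If $\omega\le c_0$, then $|\theta_m-\theta_0|\le C\sqrt{m\omega}$.*

*(c) If $\omega\le c_0$, $\tau\le\varepsilon\le c_0$, and $\Delta_k\le\varepsilon$ for $0\le k<m$, then*

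$$\sum_{k=0}^{m-1}\Delta_k\le C\big(\varepsilon^\delta\sqrt{m\omega}+\omega+m/N\big).$$

*(d) If, in addition, $\Delta_k\ge\varepsilon/8$ for $0\le k<m$, then $m\le C\varepsilon^{2\delta-2}\omega$.*

**Proof.**

*Step 1: the reversed run.* Condition on $s_0$, and let $P$ be the joint law of the $m$ sample sets. Fix a $1/N$-net of $\Theta_0$ with at most $CN^q$ points. For a net point $\vartheta$, let $P_\vartheta$ be the law of the sample sets when the algorithm is run in reverse order. That is, the $m$-th set is drawn from the posterior at $\vartheta$, and then $s_k$ is drawn from $s_{k+1}$ with $N_k$ samples, for $k=m-1,\dots,1$.

Set $\theta_{m+1}=\vartheta$. By Assumption A, the likelihood ratio $\Lambda_\vartheta=dP/dP_\vartheta$ satisfies the exact identity

$$\log\Lambda_\vartheta=\sum_{k=1}^mN_k(\ell_{k+1}-\ell_{k-1})+\sum_{k=1}^mN_k\big[Q(s_k,\theta_{k-1})-Q(s_k,\theta_{k+1})\big].\tag{10}$$

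Let $\Lambda$ be this ratio at a net point nearest to $\theta_m$, and let $A$ be the first sum in (10) at that point.

Call positive functions $Z_k(s_{k-1},s_k)$ *forward factors* if each has mean at most 1 when $s_k$ is drawn from $s_{k-1}$ with $N_k$ samples. Define *backward factors* $Z_k(s_{k+1},s_k)$, for $k<m$, in the same way with $s_k$ drawn from $s_{k+1}$.

Forward factors satisfy $E_P\prod Z_k\le1$. Backward factors satisfy $E_P[\Lambda_\vartheta^{-1}\prod Z_k]\le1$. Markov's inequality and a union bound over the net give

$$\sum\log Z_k\le C\log N\ \ \text{(forward)},\qquad\sum\log Z_k\le\log\Lambda+C\log N\ \ \text{(backward)}.\tag{11}$$

The exceptional probability can be made any negative power of $N$ by the choice of $C$. We apply (11) to polynomially many families of factors, all fixed in advance, in the window and in its subwindows. We choose $C$ so that the total exceptional probability is at most $N^{-p}$. The rest of the proof is deterministic.

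*Step 2: sizes of the iterations.* The forward factors $\frac12e^{cN|\xi_k|^2}$, taken singly and together, give $|\xi_k|^2\le C\tau$ and $\sum|\xi_k|^2\le C(\tau+m/N)$. Assume from now on that $s_0,\dots,s_m\in K$. Lemma 3 yields

$$\max_kb_k\le C\omega,\qquad\sum_kb_k\le C(\omega+m/N).\tag{12}$$

For $1\le k<m$ we have $|s_{k+1}-s_k|^2\le2(b_k+b_{k+1})$. Assume also $\omega\le c_0$, with $c_0$ so small that these increments are at most $\min\{r_1,r/4\}$.

*Step 3: near reversibility.* Express the second sum in (10) through $D$. It equals

$$\sum_{k=1}^{m-1}\big[N_kD(s_k,s_{k+1})-N_{k+1}D(s_{k+1},s_k)\big]-N_1D(s_1,s_0)+O(1).$$

Since $D\ge0$ and the schedule is nondecreasing,

$$\log\Lambda\le A+\Gamma+C,\qquad\Gamma=\sum_{k=1}^{m-1}N_k\,\kappa(s_k,s_{k+1}).\tag{13}$$

Write $u_k=u(s_k)$, $v_k=v(s_k)$, and $R=\log N+N\sum_{k=1}^mg(s_k)^4$. Apply Lemma 2 and (11) forward with $\lambda=N_k$, and backward with $\lambda=-N_k$. Because $\kappa$ is antisymmetric, both applications bound $\Gamma$:

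$$\Gamma\le\sum_{k=1}^{m-1}\Big(N_ku_k+\frac{N_k}{N_{k+1}}v_k\Big)+CR,\qquad\Gamma\le-\sum_{k=1}^{m-1}\big(N_ku_{k+1}+v_{k+1}\big)+\log\Lambda+CR .$$

Add the two inequalities. After summation by parts, the two sums cancel up to $C(N\max|u_k|+\max|v_k|)$. Insert the result into (13) and use (12). This gives

$$-C\log N\le\log\Lambda\le2A+C\log N+CN\omega\big(\sqrt\omega+m/N\big),\tag{14}$$

where the lower bound is (11) with all factors equal to 1.

Put $h_k=\ell_k+\ell_{k+1}$, so that $h_m=2\ell_m+O(1/N)$. Another summation by parts gives

$$A=N_1(h_m-h_0)+\sum_{k=1}^{m-1}(N_{k+1}-N_k)(h_m-h_k).\tag{15}$$

In particular $A\le CN\omega$. So both right sides in (11) are at most $CN\omega$.

*Step 4: proof of (a).* Suppose first that $\ell_0$ is the largest and $\ell_m$ the smallest value in the window. Then (15) gives $A\le-N(\omega-\tau)+C$. By (14),

$$\omega\le C\tau+C\omega(\sqrt\omega+m/N).$$

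For small $c_0$ this implies $\omega\le C_1\tau$.

Now take any window, without restriction on $\omega$, in which $\ell$ falls by more than $C_1\tau$. Choose a shortest subwindow with such a fall. Its extreme values lie at its ends. By Lemma 3 a single iteration loses at most $C\tau$, so this subwindow has $\omega=O(\tau)\le c_0$. The previous paragraph gives a contradiction.

*Step 5: two-sided sums.* Let $X_k^+$ and $X_k^-$ be functions of $(s,t)$. Suppose that

$$|X_k^\pm|\le\beta(1+\sqrt N|\xi|),\qquad|EX_k^\pm|\le\beta/\sqrt N$$

when $t$ is drawn from $s$ with $N_{k+1}$ and $N_k$ samples, respectively. Then

$$\sum_{k=1}^{m-1}\big[X_k^+(s_k,s_{k+1})+X_k^-(s_{k+1},s_k)\big]\le C\beta\sqrt{mN\omega}.\tag{16}$$

Indeed, for $\lambda>0$, Lemma 1(a) and (11) bound each of the two sums by

$$m\beta/\sqrt N+C\lambda m\beta^2+CN\omega/\lambda .$$

Take $\lambda=\beta^{-1}\sqrt{N\omega'/m}$, where $\omega'$ is $\omega$ rounded up to a power of two. Only $O(\log N)$ values of $\omega'$ can occur. The first term is absorbed because $m\le N$.

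*Step 6: proof of (b).* Let $X_k^+=-X_k^-$ be a coordinate of $\pm[\tilde\theta(t)-\tilde\theta(M(s))]$. Taylor's formula allows $\beta=C/\sqrt N$. The left side of (16) telescopes to the corresponding signed coordinate of

$$\tilde\theta(s_m)+\tilde\theta(M(s_m))-\tilde\theta(s_1)-\tilde\theta(M(s_1))=2(\theta_m-\theta_0)+O(\sqrt\omega).$$

The last equality uses (12). This proves (b).

*Step 7: proof of (c) and (d).* Round $\varepsilon$ up to a power of two. For small $c_0$ we may define

$$V=\chi\;\zeta(\Delta/\varepsilon)\,\big(1-\zeta(N\Delta)\big)\,V_0 .$$

By (5) and $|V_0\cdot\nabla\Delta|=\Delta$, we have $\|V\|\le C\varepsilon^\delta$ and $|\operatorname{div}V|\le C$. Moreover $V\cdot\nabla\ell=\chi\,h(\Delta)$, where $h$ has a universal Lipschitz constant and $h(y)\ge y-2/N$ for $0\le y\le\varepsilon$.

For $z\in\Theta_1$, both $|\ell(z)-\ell_k|$ and $1-\chi(z)$ are $O(|\nabla\ell(\theta_k)|^2+|z-\theta_k|^2)$. Let $y_k=(s_k+s_{k+1})/2$. Then (6) gives, for $1\le k<m$,

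$$\int\big(2N_kV\cdot\nabla\ell+\operatorname{div}V\big)\,d\gamma_{y_k,N_k}\ge2N\Delta_k-C-CN(b_k+b_{k+1}).$$

Sum over $k$. Apply Lemma 5 with sample sizes $N_k$ and $N_{k+1}$, and then (16) with $\beta=C\varepsilon^\delta\sqrt N$. The error terms containing $N_{k+1}-N_k$ add up to at most $C\varepsilon^\delta N\sqrt\omega$. With (12) we obtain

$$N\sum_{k=1}^{m-1}\Delta_k\le C\varepsilon^\delta N\sqrt{m\omega}+C(m+N\omega).$$

The remaining term satisfies $\Delta_0\le C\varepsilon^\delta|\nabla\ell(\theta_0)|\le C\varepsilon^\delta\sqrt\omega$, by (5) and (12). This proves (c).

In (d), the term $m/N\le m\varepsilon/\log N$ can be absorbed on the left. What remains is $m\varepsilon\le C(\varepsilon^\delta\sqrt{m\omega}+\omega)$, which implies the claim. □

### 6.5 Implications for Monte Carlo Baum-Welch

**Proof of Theorem 1.** Let *epoch* $j$ consist of the iterations with $2^j\le N_n<2^{j+1}$. Let $m_j$ be their number, and put $\tau_j=2^{-j}\log2^j$. The growth condition gives $m_j\le C2^j/j^{3+\alpha}$. Hence

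$$\sum_j\sqrt{m_j\tau_j}<\infty .\tag{17}$$

Apply Lemma 6 with $p=3$. By Borel-Cantelli, its conclusions hold for all windows in all sufficiently late epochs. Consider such a run that stays in $K$. We discard finitely many epochs whenever necessary.

Summing part (a) over the epochs from $j$ on shows that

$$\ell_{k'}\ge\ell_k-C_2\tau_j\qquad\text{whenever }k'\ge k\ge n-1\text{ and }n\text{ lies in epoch }j.\tag{18}$$

Thus $\ell_n$ converges to some $\ell^*$. Lemma 3 gives $\nabla\ell(\theta_n)\to0$. So $\ell^*\in\mathcal C$, and eventually $\Delta_n=|\ell^*-\ell_n|$.

Let $F_k=\sup_{k'\ge k}(\ell^*-\ell_{k'})$, which decreases to 0. In the situation of (18),

$$F_k-C_2\tau_j\le\ell^*-\ell_k\le F_k .$$

A window in epoch $j$ that leads from $\theta_k$ to $\theta_{k'}$ therefore has

$$\omega\le F_k-F_{k'}+C\tau_j .\tag{19}$$

Call iteration $n$ of epoch $j$ *quiet* if $F_{n-1}\le4C_2\tau_j$. The quiet iterations of an epoch form one window, with $\omega\le C\tau_j$. By part (b), the models in this window have diameter at most $C\sqrt{m_j\tau_j}$. These diameters are summable by (17).

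Give each other iteration a *level*, the power of two $\varepsilon$ with $\varepsilon/2<F_{n-1}\le\varepsilon$. Then $\varepsilon>4C_2\tau_j$ and $\varepsilon/4\le\Delta_{n-1}\le\varepsilon$. The iterations with a given epoch and level form one window. By parts (d) and (b), its length is at most $C\varepsilon^{2\delta-2}\omega$ and its diameter is at most $C\varepsilon^{\delta-1}\omega$.

Sum (19) over the windows of level $\varepsilon$. The differences of $F$ total at most $\varepsilon$, and the $\tau_j$ decay geometrically. So the sum is at most $C\varepsilon$. Level $\varepsilon$ thus contains at most $C\varepsilon^{2\delta-1}$ iterations, and its windows have total diameter at most $C\varepsilon^\delta$. This is summable over the levels.

We have cut the run into consecutive windows with summable diameters. Hence $\theta_n$ is a Cauchy sequence, and its limit is stationary.

Finally, let $N_n=\lceil n^a\rceil$. If some iteration in $(n/2,n]$ is quiet, then $F_n=O(n^{-a}\log n)$. Otherwise, counting iterations by level gives $n/2\le CF_n^{2\delta-1}$. In both cases $F_n=O(1/n)$. Since $m_j\le C2^{j/a}$, the diameters after time $n$ add up to $O(F_n^\delta+n^{(1-a)/2}\sqrt{\log n})$. □

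**Proof of Theorem 2.** Apply Lemma 6, with exponent $2p+1$, to all windows of length at most $L=\lfloor c_0N\rfloor$ up to time $N^p$. Let $C_1\ge1$ be the constant in part (a). Fix $\varepsilon_1\le c_0/2$, smaller than half the distance between any two points of $\mathcal C$. We regard $\Delta$ as a function of the likelihood value, and record two facts.

(i) If $\tau\le\varepsilon\le\varepsilon_1$ and $\ell$ stays for $m$ iterations in an interval on which $\varepsilon/8\le\Delta\le\varepsilon$, then $m\le C\varepsilon^{2\delta-1}<L$. To see this, apply part (d) to the first $\min\{m,L\}$ iterations, where $\omega\le2\varepsilon$, and note that $\tau^{2\delta-1}=o(N)$.

(ii) If $\Delta_{k-1}\ge\varepsilon_1/2$, then $\ell_k\ge\ell_{k-1}+c$. This follows from Lemma 3, since $|\nabla\ell|$ is bounded below on that part of $\Theta_0$.

Suppose that $\ell$ falls by more than $C_3\tau$ between two times. If $C_3$ is large enough in terms of $C_1$ and $|\mathcal C|$, the run crosses downward an interval of length $4C_1\tau$ on which $\Delta\ge4C_1\tau$. On this interval $\Delta$ varies by a factor of at most 2.

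One iteration loses at most $C_1\tau$. So some stretch of the run stays inside the interval and loses at least $2C_1\tau$. By (ii), $\Delta<\varepsilon_1$ on the interval. By (i), the stretch is shorter than $L$. This contradicts part (a), and the first assertion follows.

For the second assertion, split the iterations into three groups.

- *Large gaps, $\Delta\ge\varepsilon_1/2$.* By (ii) and the first assertion, these occur $O(1)$ times.
- *Intermediate gaps.* For $\varepsilon=2^{-i}\varepsilon_1\ge8C_3\tau$, consider the band $\varepsilon/4\le\Delta\le\varepsilon/2$ on one side of one point of $\mathcal C$. Between its first and last visits to the band, $\ell$ stays within $C_3\tau$ of it. By (i), the band contributes at most $C\varepsilon^{2\delta}$ to $\sum\Delta_k$. All bands together contribute $O(1)$.
- *Small gaps, $\Delta\le4C_3\tau$.* Between its first and last such visits to one point of $\mathcal C$, $\ell$ stays within $5C_3\tau$ of that point. Cut this period into at most $1+n/L$ windows. By part (c), each contributes at most $C(\tau^\delta\sqrt{N\tau}+1)=O(1)$.

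Altogether $\sum_{k\le n}\Delta_k\le C(1+n/N)$. □

## 7 Slow Schedules

A *symmetry* of a model is a one-parameter group $R_\alpha$ that acts smoothly on $\Theta$, acts on paths preserving $dx$, and satisfies $p_{R_\alpha\theta}(R_\alpha x)=p_\theta(x)$. Relabeling a continuous state space by rotations is the typical example.

**Theorem 3.** *Let a stable model have a symmetry, and let $\sum1/N_n=\infty$. With probability 1, either $\theta_n$ does not converge, or its limit is fixed by every $R_\alpha$.*

**Proof.** Both steps of the algorithm commute with $R_\alpha$, the M-step because its solution is unique. Fix $\alpha$ and $n\ge1$, and condition on the run up to time $n$. For $n'>n$, put

$$\sigma=\sum_{k=n+1}^{n'}\frac1{N_k},\qquad\alpha_k=\frac\alpha{\sigma N_k}.$$

Consider a perturbed run which, in each iteration $k\in(n,n']$, samples from the posterior at $R_{\alpha_k}\theta_{k-1}$. The $\alpha_k$ sum to $\alpha$. So from time $n'$ on, its models have the law of $(R_\alpha\theta_k)_{k\ge n'}$.

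Since $S$ is bounded, the Kullback-Leibler divergence between the posteriors at $R_{\alpha_k}\theta$ and at $\theta$ is at most $C\alpha_k^2$. The divergence between the two runs is therefore at most

$$C\sum_kN_k\alpha_k^2=C\alpha^2/\sigma ,$$

which tends to 0 as $n'\to\infty$.

Let $E_\infty$ be the event that $\theta_k$ converges. By Pinsker's inequality, the bounded random vector $(R_\alpha\theta_\infty-\theta_\infty)1_{E_\infty}$ has conditional mean zero given the first $n$ iterations. This holds for every $n$, so the vector vanishes with probability 1 by martingale convergence. Apply this to all rational $\alpha$ and use continuity. □

**Theorem 4.** *There is a stable HMM with compact state and observation spaces and smooth positive densities that has the following property. For every nondecreasing schedule with $N_n\to\infty$ and $\sum1/N_n=\infty$, and every initial model, $\theta_n$ converges with probability 0.*

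**Proof.** Let states and observations lie on the circle, with the uniform probability as reference measure. For $\theta=(\theta^1,\theta^2)\in\mathbb R^2$, take $\pi=1$ and

$$\mu(x'\mid x)=1+\tfrac12\cos(x'-x),\qquad\nu_\theta(o\mid x)=e^{\theta^1\cos(x-o)+\theta^2\sin(x-o)-\Psi(\theta)},$$

where $\Psi$ normalizes. The data are $O_1=O_2=0$. Shrink toward the uniform density with weight $1/10$, that is, use the penalty $\frac29\Psi$. Then

$$S(x)=\tfrac12\sum_{t=1}^2(\cos x_t,\sin x_t),\qquad Q(s,\theta)=2\,s\cdot\theta-\tfrac{20}9\Psi(\theta).$$

The M-step solves $\nabla\Psi(\theta)=\frac9{10}s$. The function $\Psi$ has a positive definite Hessian, and $\nabla\Psi$ is a diffeomorphism onto the open unit disc. So the model is stable, with $K$ the closed unit disc.

Rotating the states and $\theta$ together is a symmetry whose only fixed point is 0. By Theorem 3, it remains to exclude $s_n\to0$.

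At $\theta=0$, the Hessian of $\Psi$ is $\frac12I$ and the covariance of $S$ is $\frac5{16}I$. Hence $M(0)=0$ and $M'(0)=\frac98I$. So $|M(s)|\ge1.1|s|$ on some disc around 0.

Condition on the first $n$ iterations, and put $N=N_{n+1}$. For a large constant $B$, Chebyshev's inequality shows that, whatever $s_{n+1}$ is, with probability at least $1/2$,

$$|\xi_{n+1+i}|\le0.05\cdot1.05^{\,i-1}B/\sqrt N\qquad\text{for all }i\ge1 .$$

The covariances $\Sigma(s)$ are uniformly positive definite. So for large $n$, the Berry-Esseen theorem gives $|s_{n+1}|\ge B/\sqrt N$ with probability at least some $p_B>0$.

When both events occur, induction gives $|s_{n+1+i}|\ge1.05^iB/\sqrt N$ until the run is outside the disc. The conditional probability of staying in the disc forever is thus at most $1-p_B/2$ at all large times. By Lévy's zero-one law, the run stays in the disc from some time on with probability 0. □

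The schedule $N_n=n$ falls under Theorem 4. Vanishing errors therefore do not produce a Cauchy sequence, and the claim of [20] about strictly increasing schedules fails for the algorithm of Table 1.

## 8 Related Work

Monte Carlo EM is due to Wei and Tanner [22], and its single-sample version to Celeux and Diebolt [2]. Chan and Ledolter [3] analyzed it near an isolated maximizer. Nielsen [14] described the local fluctuations of stochastic EM in regular models by a Gaussian autoregression. The closest general result is that of Fort and Moulines [6], who proved convergence to the stationary set in curved exponential families. They allow slower schedules and Markov chain sampling, but do not obtain a limit when the stationary points form a continuum. Neath [13] surveys this literature.

Convergence to a point for analytic objectives goes back to Łojasiewicz [10]; see [1] for discrete algorithms. For stochastic gradient methods with steps $n^{-\gamma}$, Tadić [19] covers $\gamma>3/4$, and Dereich and Kassing [5] cover $\gamma>2/3$. Matching the noise per unit time gives $a=\gamma/(1-\gamma)$. The better of these conditions thus corresponds to $a>2$, whereas Theorem 1 reaches $a>1$. Noise-driven motion along a smooth manifold of optima, nondegenerate in the normal directions, was studied by Katzenberger [8] and by Li, Wang and Arora [9]. We make no such assumption.

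Several of our tools are borrowed. Equation (10) is a fluctuation relation in the sense of Crooks [4]. Combining forward and backward martingales is the idea of Lyons and Zheng [11], and Step 6 of Lemma 6 resembles Peyre's proof [15] of the Carne-Varopoulos bound. Lemma 1(b) is the basic computation of Stein's method [18]. Watanabe [21] brought resolution of singularities into the study of non-identifiable models. The slow rotation in Theorem 3 is a Mermin-Wagner argument [12, 16]. To our knowledge, the near reversibility of Monte Carlo EM over long windows, and its combination with an ascent field of bounded divergence, are new.

## 9 Conclusion

We have shown that linear growth of the sample sets is the critical rate for Monte Carlo Baum-Welch. Slightly faster growth gives convergence at every kind of singularity. At linear or slower growth, the model can drift forever. With a fixed sample size, the average likelihood gap is $O(1/N)$ once the number of iterations exceeds $N$.

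The results have three limitations. First, a logarithmic gap remains between our sufficient condition and the necessary condition $\sum1/N_n<\infty$. We conjecture that the latter is also sufficient. Second, we prove that the limit is stationary, and not that it is a local maximum. Third, the parameter space is fixed and the M-step must stay well posed. Trees that keep growing, and shrinkage that is annealed to zero, are not covered.
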